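# A Short Proof of Sparsistency for Block Greedy Inverse Covariance Estimation under Corrected Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Kambadur and Lozano state that their block greedy method, GINCO, recovers the graph of a Gaussian Markov random field. As printed, the theorem holds only vacuously, since no covariance matrix satisfies its assumption. Read as an eigenvalue bound on the true covariance alone, the assumption is insufficient, as we show by example. We give short proofs of two corrected forms, both for exact refitting and for runs that halt. The first assumes restricted strong convexity and smoothness of the loss, as does the analysis that Kambadur and Lozano extend. The second treats the Gaussian likelihood under bounds on its population fits, with constants that depend on those bounds and on the block size. Both follow from one inequality, in which each false edge contributes a positive term to the smaller side and each missed edge a negative term to the larger side.

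## 1 Introduction

The edges of a Gaussian Markov random field are the non-zero off-diagonal entries of its inverse covariance matrix. Learning the graph from samples is therefore a support recovery problem. The $\ell_1$-penalized likelihood solves it under an incoherence condition [8], which non-convex penalties can avoid [6].

Forward-backward greedy methods also avoid incoherence. Zhang [10] analyzed them for least squares, and Jalali, Johnson and Ravikumar [2] for general losses. The proof in [2] combines a forward lemma, a backward lemma, an estimation error bound and a bound on the support size. It then counts false exclusions and false inclusions in turn. Liu, Fujimaki and Ye [5] sharpened the analysis, again obtaining recovery from a size bound and error bounds. The result of [2] was applied to the Gaussian likelihood in [3], and Kambadur and Lozano [4, Theorem 1] extended it to blocks. We have not seen the supplement of [4], so our comparisons of proofs are with [2, 3, 5].

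Our aim is a shorter proof of that theorem, whose statement must first be repaired. The contributions are as follows.

- *One inequality:* Recovery follows from the signs of the terms in Lemma 1, without an error bound for the iterates or a counting argument. The same inequality bounds the support size.
- *General losses:* Theorem 1 covers all block sizes under restricted strong convexity and smoothness. For unit blocks, its hypotheses are weaker than those of [2]. As there, sparsity means the total support size.
- *Gaussian likelihood:* Theorem 2 places no bound on the total number of edges. It assumes bounds on the population fits of sparse graphs, and its constants depend on those bounds and on the block size.
- *A counterexample:* Eigenvalue bounds on the true covariance alone do not suffice, whatever the constants. Thus we do not prove the theorem under that reading; we disprove it.

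Several ingredients are borrowed. Comparison with the fit on the true support comes from [10, 5]. The one-coordinate bounds, and the idea of limiting the support by weighing gains against costs, come from [10, 2]. Each half of Lemma 1 is a standard use of strong convexity; see also [1]. Lemma 2 is the fixed-point argument of [8], reproved here. The simplification lies in reading both halves of Lemma 1 term by term.

## 2 Method

Let $S$ be the sample covariance of $m$ independent draws from $N(0,\Sigma^*)$ in dimension $p$. Let $W^*=(\Sigma^*)^{-1}$ have edge set $E$ and maximum degree $d\ge1$. The loss is

$$L(W)=\operatorname{tr}WS-\log\det W,$$

with $L=+\infty$ outside the positive definite cone.

For a graph $A$, let $P_A$ set to zero all entries outside $A$ and the diagonal. The *fit* $W_A$ minimizes $L$ subject to $P_AW=W$. By strict convexity, a positive definite $W=P_AW$ is the fit exactly when $P_AW^{-1}=P_AS$.

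We study the variant of GINCO specified in [4, Section 2.4], with $b_f=b_b=b$ and $\epsilon_b=1/2$. We take refitting to be exact and to include the diagonal, also at the start. The number of edges is not capped.

**Algorithm 1: GINCO.** Start from $A=\emptyset$ and repeat the following round.

1. Let $\delta_f$ be the largest gain of a pair outside $A$, or $0$ if there is none. If $\delta_f<\epsilon_f$, return $W_A$.
2. Add the $b$ pairs of largest gain and refit.
3. While some pair in $A$ has cost at most $\delta_f/2$, delete the $b$ pairs of smallest cost and refit.

If fewer than $b$ pairs are available, all are taken. At the start of every round, all costs exceed $\epsilon_f/2$.

### 2.1 Candidate Selection

For $e=\{i,j\}$, let $F_e(\alpha)$ be the change in $L$ when $\alpha$ is added to $W_{ij}$ and $W_{ji}$. The *gain* of $e\notin A$ is $\sup_\alpha(-F_e(\alpha))$. The *cost* of $e\in A$ is $F_e(-W_e)$.

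Write $W^{-1}=(\sigma_{ij})$ and $x_\pm=\sigma_{ij}\pm\sqrt{\sigma_{ii}\sigma_{jj}}$. The update multiplies the determinant by $(1+\alpha x_+)(1+\alpha x_-)$. Hence

$$F_e(\alpha)=\alpha\,\partial_eL(W)+h(\alpha x_+)+h(\alpha x_-),\tag{1}$$

where $\partial_eL(W)=2(S_{ij}-\sigma_{ij})$ and $h(t)=t-\log(1+t)$.

### 2.2 Theoretical Analysis

**The printed statement.** Let $C_{\min}>0$, $\rho\ge1$ and

$$\eta\ge2+4\rho^2\Big(\sqrt{(\rho^2-\rho)b/d}+\sqrt2\Big)^2.$$

The assumption in [4] is that

$$C_{\min}\|\Delta\|_F\le\operatorname{tr}\Sigma^*\Delta\le\rho C_{\min}\|\Delta\|_F$$

for symmetric $\Delta$ with at most $\eta d$ non-zero entries per row. The conclusion is exact recovery with probability at least $1-c_1e^{-c_2m}$, provided that

$$\epsilon_f>\frac{2c^2\eta}{\rho^2}\,\frac{d\log p}{m},\qquad \min_{e\in E}|W_e^*|\ge\sqrt{8\epsilon_f/\rho^2},\qquad m>Kd\log p.\tag{2}$$

The choice $\Delta=-I$ violates the assumption for every $\Sigma^*$. This proves the printed theorem, but vacuously.

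The role of the assumption in [3] is to supply the restricted strong convexity and smoothness required by [2]. Our first theorem assumes these directly. Algorithm 1 applies to a loss on $\mathbb R^N$ with coordinates in place of pairs.

**Theorem 1.** *Let $L$ be convex and differentiable on $\mathbb R^N$. Let $w^*$ have support $E$ of size $s\ge1$, with $\|\nabla L(w^*)\|_\infty\le\lambda$. Suppose that, for some $\mu>0$ and $\rho\ge1$,*

$$\frac\mu2\|u-v\|_2^2\le L(u)-L(v)-\langle\nabla L(v),u-v\rangle\le\frac{\rho\mu}2\|u-v\|_2^2\tag{3}$$

*whenever $|\operatorname{supp}u\cup\operatorname{supp}v|\le(2+4\rho^2)s+b$. Let $\epsilon_f>0$ satisfy*

$$\epsilon_f\ge64\rho^3s\lambda^2/\mu,\qquad\min_{e\in E}|w_e^*|\ge3\sqrt{\rho\epsilon_f/\mu}.$$

*If Algorithm 1 halts, its output has support $E$.*

For comparison, define $\eta$ with $s$ in place of $d$, as in [2]. That paper requires $\epsilon_f\ge8\rho\eta s\lambda^2/\mu$ and entries larger than $\sqrt{32\rho\epsilon_f/\mu}$. Both requirements are stronger than ours, since $\eta>8\rho^2$. Our sparsity level is at most $\eta s$ if $b\le4s$ or $\rho\ge1.2$. In the remaining case it may be larger; there $\eta s$ need not accommodate even one block.

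**Assumptions.** For the Gaussian loss we want hypotheses on $\Sigma^*$ rather than on the random iterates. Write $|M|_\infty$ for the largest absolute entry of $M$, and $\|M\|_{\rm row}$ for its largest absolute row sum. Let $W_A^*$ be the fit with $\Sigma^*$ in place of $S$, and let $\Sigma_A^*$ be its inverse. In particular $\Sigma_E^*=\Sigma^*$. On symmetric matrices $\Delta=P_A\Delta$, define $H_A\Delta=P_A(\Sigma_A^*\Delta\Sigma_A^*)$.

Fix $C_{\min}>0$ and $\rho,\kappa\ge1$, and put

$$k=b+10\kappa\rho/\sqrt{\epsilon_f}.$$

We assume the following for $A=E$ and for every graph $A$ of maximum degree at most $k-1$.

- **(A1)** $\Sigma_A^*\succeq C_{\min}I$ and $\max_i\Sigma_{ii}^*\le\rho C_{\min}$.
- **(A2)** $\|W_A^*\|_{\rm row}\le\kappa/C_{\min}$ and $\|\Sigma_A^*\|_{\rm row}\le\kappa C_{\min}$. Also, $|\Delta|_\infty\le\kappa C_{\min}^{-2}|H_A\Delta|_\infty$ for all symmetric $\Delta=P_A\Delta$.

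Condition (A1) replaces the printed assumption. The constants in (A2) are of the kind used in [8] for $A=E$. Every $\Sigma^*\succ0$ satisfies both conditions with some finite constants, because there are finitely many graphs and each $H_A$ is positive definite.

**Theorem 2.** *Assume (A1) and (A2), and put $K_0=10^6\rho^4\kappa^{12}$. Suppose that*

$$\epsilon_f\ge\frac{K_0\log p}{m},\qquad\min_{e\in E}|W_e^*|\ge\frac{12\rho\sqrt{\epsilon_f}}{C_{\min}},\qquad m\ge K_0b^2\log p.\tag{4}$$

*Let $c_2=2\min(\epsilon_f,b^{-2})/K_0$. With probability at least $1-2e^{-c_2m}\ge1-2p^{-2}$, every fit requested by Algorithm 1 exists, and if the algorithm halts, its output has edge set $E$.*

The first and third conditions in (2) imply those in (4) when $c^2=K_0$ and $K=K_0b^2$. The signal bound must involve $C_{\min}$, because rescaling the data changes $W^*$ but no gain or cost. It equals the printed bound in units where $C_{\min}=3\sqrt2\rho^2$.

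## 3 Proofs

### 3.1 Comparing Two Fits

The following lemma applies to vectors and matrices alike.

**Lemma 1.** *Let $w$ and $\bar w$ be the fits on $A$ and $E$. Suppose that*

$$L(u)-L(v)-\langle\nabla L(v),u-v\rangle\ge\frac\mu2\sum_e(u_e-v_e)^2$$

*for both orderings $(u,v)$ of $w,\bar w$. Then*

$$\sum_{e\in A\setminus E}|w_e|\Big(\frac\mu2|w_e|-|\partial_eL(\bar w)|\Big)\le L(w)-L(\bar w)\le\sum_{e\in E\setminus A}|\bar w_e|\Big(|\partial_eL(w)|-\frac\mu2|\bar w_e|\Big).\tag{5}$$

*Proof.* The gradient at $\bar w$ vanishes on the fitted coordinates. Thus only $e\in A\setminus E$ contribute to $\langle\nabla L(\bar w),w-\bar w\rangle$, and there $\bar w_e=0$. Discarding the other squares gives the left inequality. Exchanging the two fits gives the right one. ∎

If every left term is positive and every right term is negative, both sums are empty, so $A=E$. The backward test will give the first sign and the forward test the second.

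### 3.2 Proof of Theorem 1

*The fit on the true support.* Adding the lower bounds in (3) for both orderings of $\bar w,w^*$ gives $\|\bar w-w^*\|_2\le\sqrt s\lambda/\mu$. A convex function satisfying the upper bound in (3) has a $\rho\mu$-Lipschitz gradient [7, Theorem 2.1.5]. Applying this on the coordinates $E\cup\{e\}$, and using the hypotheses on $\epsilon_f$, we get

$$|\partial_eL(\bar w)|\le2\rho\sqrt s\lambda\le\tfrac14\sqrt{\mu\epsilon_f/\rho}\quad(e\notin E),\qquad|\bar w_e|>\sqrt{8\rho\epsilon_f/\mu}\quad(e\in E).\tag{6}$$

*The terms of (5).* Let $w$ be the fit on a set $A$ with $|A|\le(1+4\rho^2)s+b$, so that (3) applies on $A\cup E$. The cost of $e\in A$ is at most $\rho\mu w_e^2/2$. The gain of $e\in E\setminus A$ is at least $(\partial_eL(w))^2/(2\rho\mu)$. Together with (6), these bounds give two facts.

- **(a)** If all costs exceed $\delta/2$, where $\delta\ge\epsilon_f$, then $w_e^2>\delta/(\rho\mu)$ on $A$. Each left term of (5) is then at least $\mu w_e^2/4>\delta/(4\rho)$.
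- **(b)** If all gains are at most $\delta$, then $|\partial_eL(w)|\le\sqrt{2\rho\mu\delta}$ on $E\setminus A$. Each right term of (5) is then at most $\rho\delta$, and is negative if $\delta\le\epsilon_f$.

*Support size.* We show by induction that every round starts with $|A|\le(1+4\rho^2)s$. A round that deletes a block does not increase $|A|$. Any other round ends at a set $A'\supset A$ with smaller loss and all costs above $\delta_f/2$. Applying (a) to $A'$ and (b) to $A$ gives

$$|A'\setminus E|\,\frac{\delta_f}{4\rho}\le L(w_{A'})-L(\bar w)\le L(w_A)-L(\bar w)\le s\rho\,\delta_f.$$

Hence $|A'\setminus E|\le4\rho^2s$, which completes the induction.

*Output.* When the algorithm halts, (a) and (b) hold with $\delta=\epsilon_f$. Lemma 1 gives $A=E$, and the fitted entries are non-zero by (6). ∎

### 3.3 Proof of Theorem 2

Rescale so that $C_{\min}=1$. Since $\|W^*\|_2\le1$, the signal bound gives $\sqrt{\epsilon_f}\le1/12$. With (A2), it also gives $d\le\kappa/(12\rho\sqrt{\epsilon_f})\le k-1$. Set

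$$\lambda=\frac1{8\kappa^5k}\le\frac{\sqrt{\epsilon_f}}{80\kappa^6\rho}.$$

*Sampling error.* We use the bound $\Pr(|\chi_m^2/m-1|>t)\le2e^{-mt^2/8}$ for $0<t<1$ [9, Example 2.11]. Apply it with $t=\lambda/\rho$ to the empirical second moments of the $p^2$ variables $X_i$ and $X_i\pm X_j$, $i<j$. Since $4X_iX_j=(X_i+X_j)^2-(X_i-X_j)^2$,

$$\Pr(|S-\Sigma^*|_\infty>\lambda)\le2p^2e^{-m\lambda^2/(8\rho^2)}\le2p^2e^{-2c_2m}\le2e^{-c_2m}.$$

Here we used $k^2\le400\kappa^2\rho^2\max(b^2,1/\epsilon_f)$ and $c_2m\ge2\log p$. From now on assume $|S-\Sigma^*|_\infty\le\lambda$.

**Lemma 2.** *If $A$ has maximum degree at most $k-1$, then $W_A$ exists and*

$$\|W_A\|_2\le\sqrt2,\qquad\|W_A\|_{\rm row}\le2\kappa,\qquad|W_A-W_A^*|_\infty\le2\kappa\lambda,\qquad|W_A^{-1}-\Sigma_A^*|_\infty\le4\kappa^3\lambda.$$

*Proof.* Write $V=W_A^*$ and $\Sigma=V^{-1}$. Consider the cube of symmetric $\Delta=P_A\Delta$ with $|\Delta|_\infty\le2\kappa\lambda$. On it,

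$$\|\Delta\|_2\le\|\Delta\|_{\rm row}\le1/(4\kappa^4).$$

So $V+\Delta\succ0$, and the Neumann series gives $\|(V+\Delta)^{-1}\|_{\rm row}\le2\kappa$. Expand

$$(V+\Delta)^{-1}=\Sigma-\Sigma\Delta\Sigma+R(\Delta),\qquad R(\Delta)=\Sigma\Delta\Sigma\Delta(V+\Delta)^{-1}.$$

Then $|R(\Delta)|_\infty\le\frac{\kappa^2}{4\kappa^4}\cdot2\kappa\lambda\cdot2\kappa=\lambda$. By (A2), the continuous map

$$\Delta\mapsto H_A^{-1}P_A\big(\Sigma^*-S+R(\Delta)\big)$$

sends the cube into itself, so it has a fixed point by Brouwer's theorem. At that point $P_A(V+\Delta)^{-1}=P_AS$, and hence $W_A=V+\Delta$. The first three bounds follow. The fourth follows from $W_A^{-1}-\Sigma=-\Sigma\Delta W_A^{-1}$. ∎

*The two tests.* At any fit, $\sigma_{ii}=S_{ii}\le\sqrt2\rho$. Since $h(t)\le t^2$ for $|t|\le1/2$, equation (1) gives

$$F_e(\alpha)\le\alpha\,\partial_eL(W)+8\rho^2\alpha^2\qquad\text{for }|\alpha|\le1/(6\rho).$$

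For $e\in A$ the linear term vanishes, so an entry with $|W_e|\le\sqrt{\epsilon_f}/(4\rho)$ costs at most $\epsilon_f/2$. For $e\notin A$, take $\alpha=\pm\sqrt{\epsilon_f/8}/\rho$. We obtain

$$\text{cost}>\epsilon_f/2\ \Longrightarrow\ |W_e|>\frac{\sqrt{\epsilon_f}}{4\rho},\qquad\text{gain}<\epsilon_f\ \Longrightarrow\ |\partial_eL(W)|<\rho\sqrt{32\epsilon_f}.\tag{7}$$

*Degrees.* Suppose a round starts with degrees at most $8\kappa\rho/\sqrt{\epsilon_f}$, as the first round does. During the round, degrees are at most $k-1$, so Lemma 2 applies. At its end, absolute row sums are at most $2\kappa$, and every active entry exceeds $\sqrt{\epsilon_f}/(4\rho)$ in magnitude. The same degree bound therefore holds for the next round.

*Output.* Let $W=W_A$ be the output and $\bar W=W_E$. On the segment between them, $\|M\|_2\le\sqrt2$, so the Hessian satisfies

$$\operatorname{tr}(M^{-1}\Delta M^{-1}\Delta)\ge\tfrac12\|\Delta\|_F^2\ge\sum_e\Delta_e^2.$$

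Thus Lemma 1 holds with $\mu=1$. By (7) and Lemma 2 applied to $E$,

$$|\partial_eL(\bar W)|\le10\kappa^3\lambda\le\frac{\sqrt{\epsilon_f}}{8\rho}<\tfrac12|W_e|\qquad(e\in A\setminus E),$$

$$|\partial_eL(W)|<\rho\sqrt{32\epsilon_f}<6\rho\sqrt{\epsilon_f}-\kappa\lambda\le\tfrac12|\bar W_e|\qquad(e\in E\setminus A).$$

The left terms of (5) are positive and the right terms negative. Hence $A=E$, and the active entries are non-zero by (7). ∎

## 4 Results on the Hypotheses

Three questions remain. Can (A1) and (A2) hold uniformly in $p$? Would eigenvalue bounds on $\Sigma^*$ suffice instead? Why are halting and the failure exponent qualified?

### 4.1 Models with Constants Independent of the Dimension

Suppose $\|\Sigma^*-I\|_{\rm row}\le1/8$. This includes the chains $\Sigma_{ij}^*=\theta^{|i-j|}$ with $|\theta|\le1/17$. For any $A$, the map

$$Y\mapsto P_A\big(\Sigma^*-I-Y^2(I-Y)^{-1}\big)$$

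preserves the symmetric matrices with $\|Y\|_{\rm row}\le1/6$, since $1/8+1/30<1/6$. A fixed point gives $W_A^*=I-Y$. Hence $\|\Sigma_A^*-I\|_{\rm row}\le1/5$ and $|H_A\Delta-\Delta|_\infty\le\frac{11}{25}|\Delta|_\infty$. The assumptions hold with $C_{\min}=4/5$ and $\rho=\kappa=3/2$.

Strong correlations are also allowed. Let $\Sigma^*$ be block diagonal, made of copies of any fixed positive definite matrix. Every $\Sigma_A^*$ is then block diagonal, and $H_A$ acts separately on each pair of blocks. Only finitely many configurations occur, so the constants do not depend on the number of copies.

### 4.2 Eigenvalue Bounds on the True Covariance Do Not Suffice

**Proposition 3.** *For every $T>0$ there are $p$, $b$, $\epsilon_f>0$ and $\Sigma^*$ with eigenvalues in $[1/2,3]$ and $\min_{e\in E}|W_e^*|\ge T\sqrt{\epsilon_f}$, for which Algorithm 1 halts and misses half of the edges with probability tending to one as $m\to\infty$.*

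*Proof.* Take a large prime $p\equiv1\pmod4$. Let $Q$ be the Paley matrix, whose $(i,j)$ entry is the quadratic character of $i-j$. Let $J$ be the all-ones matrix. Then $Q$ is symmetric, $QJ=0$ and $Q^2=pI-J$. Let $B$ consist of the pairs with $Q_{ij}=1$, which are half of all pairs. Set

$$V=I+\frac{Q+J}{2\sqrt p},\qquad\Sigma^*=V^{-1}+\frac{J-I-Q}{p},\qquad b=|B|,\qquad\epsilon_f=p^{-3/2}.$$

The matrix $V$ is positive definite with edge set $B$, and $P_BV^{-1}=P_B\Sigma^*$. So $V=W_B^*$.

Put $U=Q/\sqrt p$ and $\Pi=J/p$, so that $U\Pi=0$ and $U^2=I-\Pi$. Up to $o(1)$ in each of the three coefficients,

$$V^{-1}=\tfrac43I-\tfrac23U-\tfrac43\Pi,\qquad\Sigma^*=\tfrac43I-\tfrac23U-\tfrac13\Pi,\qquad W^*=I+\tfrac12U+0\,\Pi.$$

The eigenvalues of $\Sigma^*$ tend to $2/3$, $1$ and $2$. The true graph is complete, with $|W_e^*|\sim1/(2\sqrt p)$. This exceeds $T\sqrt{\epsilon_f}$ for large $p$.

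First run the algorithm with $S=\Sigma^*$.

- At the diagonal start, a pair with correlation $r$ has gain $\max_t\{2|r|t+\log(1-t^2)\}$. This increases strictly with $|r|$ and is asymptotic to $r^2$. The $\Pi$ term makes $|r|$ strictly larger on $B$ than off it. So the first block is $B$, with $\delta_f\sim1/(4p)>\epsilon_f$.
- The new fit is $V$, where $x_\pm\to\pm4/3$ and the active entries equal $1/\sqrt p$. By (1), every cost is asymptotic to $16/(9p)$. Nothing is deleted.
- Off $B$ we have $\partial_eL(V)=4/p$. Since $h\ge0$, and $h(t)\ge t^2/2$ for $-1<t\le0$, equation (1) gives $F_e(\alpha)\ge4\alpha/p+\alpha^2/2$. All gains are at most $8/p^2<\epsilon_f$, so the algorithm returns $B$.

All these comparisons are strict, so by continuity they persist for $S$ near $\Sigma^*$. Finally, $S\to\Sigma^*$ in probability. ∎

For large $m$, this example satisfies (2) whatever $c$, $K$ and $\eta$ are. The failure occurs because $\|V\|_2=1+\sqrt p/2$: curvature at $W^*$ need not pass to the iterates. Condition (A1) excludes this.

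### 4.3 Halting and the Failure Exponent

While enough candidates remain, each step changes $|A|$ by exactly $b$. A run that moves only whole blocks thus cannot reach $E$ unless $b$ divides $|E|$. This is why the theorems concern runs that halt.

A safeguard removes that qualification from Theorem 2. If a round ends at a graph where an earlier round ended, switch to unit blocks and the fixed deletion threshold $\epsilon_f/2$. Each later step lowers $L(W_A)+\frac34\epsilon_f|A|$ by at least $\epsilon_f/4$, so no graph recurs and the run halts. The proof in Section 3.3 is unchanged.

The exponent $c_2$ must depend on $\epsilon_f$. Fix a model with two isolated vertices, whose sample correlation $r$ satisfies $\sqrt m\,r\Rightarrow N(0,1)$. At $W_E$, their pair has gain asymptotic to $r^2$. If $\epsilon_f=O(1/m)$, then with probability bounded away from zero the algorithm cannot stop at $E$.

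## 5 Conclusion and Future Work

Under either set of corrected assumptions, GINCO can stop only at the true graph, because its two tests give opposite signs to the two sides of (5). In the Gaussian case this holds with high probability.

The constant $\kappa$ in Theorem 2 can grow with $d$ or $p$. We therefore do not obtain an $O(d\log p)$ sample bound whose constant depends only on $\rho$. We leave open whether (A2) can be dropped while keeping (A1), and whether the factor $b^2$ can be reduced to $b$.
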